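# The optimal weight in the projection-based reformulation of smooth and minimax problems with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galvan, Sciandrone and Lucidi minimize a function $f$ over a closed convex set $X\subseteq\mathbb R^n$ by applying an unconstrained direct search to $f(\pi(x))+\epsilon\,d_X(x)$, where $\pi$ is the projection onto $X$ and $d_X$ is the distance from $X$. The minimizers do not depend on $\epsilon>0$, yet their solver improves markedly when $\epsilon$ is proportional to the step size. We ask which weight is best.

Let $f$ be the maximum of $m<n$ smooth functions with gradients of norm at most one, and let $\epsilon\le1$. We prove that the worst-case probability that a short, uniformly random step improves a point of criticality at least $\tau\le 1/4$ is
$$\epsilon^{\beta}\min\{1,\tau/\epsilon\}^{n-1},\qquad \beta=(n+m-3)/2,$$
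up to factors depending only on $n$. For $n\ge3$ the best order, $\tau^\beta$, is attained only when $\epsilon$ is of the order of $\tau$. In the worst case, no distribution of feasible trial points tailored to $X$ does better. A fixed weight gives only $\tau^{n-1}$.

We deduce convergence and complexity results for a basic direct search whose weight is proportional to the step size. For smooth strongly convex objectives on polyhedra it converges linearly with one fixed, sufficiently dense poll set that need not conform to the constraints. This guarantee fails for every other nonnegative power of the step size.

**Keywords** Derivative-free optimization · Direct search · Projection · Exact penalty · Minimax problems

## 1 Introduction

We study the problem
$$\min f(x)\quad\text{s.t. } x\in X, \tag{1}$$
where $X\subseteq\mathbb R^n$, $n\ge2$, is nonempty, closed and convex. Only the values of $f$ and the projection $\pi$ onto $X$ are available, and cost is measured in evaluations of $f$.

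Direct search methods for (1) usually adapt their directions to the boundary of $X$. For linear constraints this idea is developed in [13], and complexity bounds are given in [7, 16]. Nonlinear constraints are treated in [8, 14]. When $X$ has a smooth boundary, projected coordinate directions suffice for asymptotic convergence [10].

A second approach hides the constraints in the objective, so that an unconstrained solver can be used. The exact penalty of [5] is one example. Galvan, Sciandrone and Lucidi [6] proposed instead to minimize
$$\tilde f_\epsilon(x)=f(\pi(x))+\epsilon\,d_X(x),\qquad d_X(x)=\|x-\pi(x)\|, \tag{2}$$
which has the same local and global minimizers as (1) for every $\epsilon>0$. The construction has since been extended to nonconvex sets and other retractions [11, 15].

These exactness results do not distinguish between weights, but the experiments in [6, Sect. 5.2] do. Large weights lose accuracy and small weights are slow. The hand-tuned rule
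$$\epsilon=\sigma\alpha, \tag{3}$$
where $\alpha$ is the step size and $\sigma$ is a constant, raises the share of test problems solved to high precision from below 70% to above 90%. We know of no analysis of this effect, nor of a convergence proof under (3).

In this work we determine how the weight affects a random trial step, for $f$ a maximum of $m$ smooth functions. This class contains all the test problems of [6]. Set
$$\beta=\frac{n+m-3}{2}\quad\text{if } m<n,\qquad \beta=n-1\quad\text{if } m\ge n. \tag{4}$$
For normalized gradients, $\epsilon\le1$ and short steps, the worst-case probability of improving a point of criticality at least $\tau\le1/4$ has the exact order $\epsilon^\beta\min\{1,\tau/\epsilon\}^{n-1}$ (Theorem 1). No regularity of $X$ is required, and the point may be infeasible. For smooth objectives, taking $\epsilon$ of the order of $\tau$ lowers the exponent of $\tau$ from $n-1$ to $(n-2)/2$. The same square-root effect of the projection underlies the approximation of convex bodies by polytopes due to Dudley [4] and to Bronshtein and Ivanov [2].

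We then analyze (3), for any $\sigma>0$, within a basic direct search. With random polls and bounded gradients we obtain a complexity bound on every closed convex set (Theorem 2). For smooth objectives on polyhedra, a fixed and sufficiently dense poll set gives the bound $O(\tau^{-2})$, previously obtained with directions adapted to the constraints [7, 16]. It also gives linear convergence under strong convexity (Theorem 3).

The scope of these results is limited in three ways. Our algorithm is simpler than the solver used in [6], since it has no linesearch. Our constants deteriorate quickly with $n$. Finally, optimality refers to one trial step from a given point and not to oracle complexity. Model-based methods that use $X$ explicitly need only $O(\tau^{-2})$ evaluations for smooth $f$ on general convex sets with nonempty interior [9].

Section 2 collects the tools, and Sect. 3 proves the main geometric estimate. Section 4 determines the optimal weight, Sect. 5 deals with rule (3), and Sect. 6 concludes.

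## 2 Preliminary background

We write $B(y,r)$ for a closed Euclidean ball and $B=B(0,1)$. For a closed convex set $Y$, the projection, distance and normal cone are $\pi_Y$, $d_Y$ and $N_Y$. The symbols $c_n$ and $C_n$ denote positive constants that depend only on $n$ and may change from line to line.

**Assumption 1** We have $f=\max_{1\le j\le m}f_j$. Each $f_j$ is differentiable near $X$, and $\nabla f_j$ is Lipschitz continuous on $X$ with constant $L\ge0$.

This assumption holds throughout. Quotients with $L=0$ in the denominator are read as $+\infty$. For $p\in X$ the convex function
$$l_p(v)=\max_j\{f_j(p)+\nabla f_j(p)^Tv\}-f(p)$$
satisfies $l_p(0)=0$ and
$$f(p+v)\le f(p)+l_p(v)+\tfrac L2\|v\|^2\qquad\text{if } p+v\in X. \tag{5}$$
We use the customary measure of criticality based on this model (compare [3, 9]).

**Definition 1** (Criticality) For $p\in X$ and $r\in(0,1]$ let
$$\chi_r(p)=-\tfrac1r\min\{l_p(v):\ p+v\in X,\ \|v\|\le r\},\qquad \chi(p)=\chi_1(p).$$
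The criticality of $x\in\mathbb R^n$ is $\chi(\pi(x))$. A point $p\in X$ is *stationary* if $\chi(p)=0$.

Convexity gives $\chi_r\ge\chi\ge0$. Stationarity means that $f'(p;q-p)\ge0$ for all $q\in X$, so it implies Clarke stationarity. If $\chi(p)>0$, then $l_p(q-p)<0$ for some $q\in X$ with $\|q-p\|<1$. By continuity, $\chi$ is then bounded away from zero near $p$.

The projection is firmly nonexpansive [1], that is,
$$\|\pi_Y(z)-\pi_Y(y)\|^2\le(\pi_Y(z)-\pi_Y(y))^T(z-y). \tag{6}$$
As a consequence, a perturbation $e$ of a trial point costs only $O(\|e\|^2)$ if it is accompanied by a step along a negative gradient.

**Lemma 1** *Let $Y$ be nonempty, closed and convex, and let $\varphi:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable. Given $y,e\in\mathbb R^n$ and $s>0$, let $q$ minimize $s\varphi+\frac12\|\cdot-y-e\|^2$ over $Y$, and put $z=y+e-s\nabla\varphi(q)$. Then $z$ depends continuously on $(y,e,s)$, and*
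$$\varphi(\pi_Y(z))\le\varphi(\pi_Y(y))+\frac{\|e\|^2}{4s}.$$

*Proof* The proximal point $q$ is continuous in $(y,e,s)$, hence so is $z$. The optimality condition reads $z-q\in N_Y(q)$, so $q=\pi_Y(z)$. Let $v=q-\pi_Y(y)$. Convexity and (6) give
$$s\big(\varphi(q)-\varphi(\pi_Y(y))\big)\le s\nabla\varphi(q)^Tv\le e^Tv-\|v\|^2\le\|e\|^2/4. \qquad\square$$

## 3 A volume estimate

There are two natural ways to decrease (2). Near $X$ one can follow a feasible descent direction $w$, and far from $X$ one can return along the normal. The next lemma covers both. It measures the part of a thin cylinder around either direction on which the projected model is almost nonpositive.

**Lemma 2** *Let $Y$ be a closed convex set containing the segment $[0,w]$, where $\|w\|=1$. Let $\phi(v)=\max_{j\le m}g_j^Tv$, where $\|g_j\|\le2$ and $g_j^Tw\le0$. Let the unit vector $a$ and the number $b$ satisfy one of the following:*

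*(i) $a=w$, $b=1/8$, and $g_j^Tw=0$ for all $j$;*

*(ii) $a\in N_Y(0)$ and $b\ge1/8$.*

*For $\epsilon\in(0,1]$ and $\ell\in(0,1/200]$, put $r(z)=\|z-(a^Tz)a\|$ and*
$$Q=\{z:\ b\le a^Tz\le b+\tfrac18,\ r(z)\le3\ell\},\qquad E=\{z\in Q:\ \phi(\pi_Y(z))\le5\epsilon\ell\}.$$
*Then $\operatorname{vol}(E)\ge c_n\epsilon^\beta\ell^{n-1}$.*

*Proof* Put $\rho=\epsilon\ell$. For $z\in Q$, the point $(a^Tz)a$ projects onto itself in case (i) and onto $0$ in case (ii). Therefore
$$\|\pi_Y(z)-(w^Tz)w\|\le r(z)\ \text{ in case (i)},\qquad \|\pi_Y(z)\|\le r(z)\ \text{ in case (ii)}. \tag{7}$$
In particular $\pi_Y(Q)\subseteq B$, and $\phi(\pi_Y(z))\le2r(z)$ on $Q$. Thus $E$ contains every $z\in Q$ with $r(z)\le\rho$, which proves the lemma for $m\ge n$.

Now let $m<n$. We construct a family of two-dimensional surfaces in $E$ and integrate over it.

*Step 1: smoothing.* Since $m\le n-1$, we can choose $\hat g_j\in B(g_j,\rho)$ so that $a,\hat g_1,\dots,\hat g_m$ are linearly independent and $\hat g_j^Tw\le0$, with equality in case (i). Let $G$ be the convex hull of the $\hat g_j$, and define
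$$\varphi(v)=\frac\rho m\log\sum_{j=1}^m\exp\big(m\,\hat g_j^Tv/\rho\big).$$
This function is convex and smooth, and its gradients lie in $G\subseteq B(0,3)$. It lies between $\max_j\hat g_j^Tv$ and $\max_j\hat g_j^Tv+\rho$. Hence $\varphi\le\rho$ on $[0,w]$, and $\phi\le\varphi+\rho$ on $B$.

*Step 2: the surfaces.* Let $y(\lambda)=\lambda w$ for $\lambda\in[0,1]$, and $y(\lambda)=-\lambda a$ for $\lambda<0$. For a large $T$ consider the rectangle
$$R=[\lambda_0,1]\times[\ell/6,T],$$
where $\lambda_0=0$ in case (i) and $\lambda_0=-T$ in case (ii). In both cases $\pi_Y(y(\lambda))\in[0,w]$ for $\lambda\in[\lambda_0,1]$.

Fix $e$ with $\|e\|\le\eta:=\sqrt\epsilon\,\ell/2$. For $(\lambda,s)\in R$, let $Z(\lambda,s)$ be the point $z$ that Lemma 1 associates with $(y(\lambda),e,s)$. The map $Z$ is continuous, and
$$Z(\lambda,s)\in y(\lambda)+e-sG. \tag{8}$$
Since $\|e\|^2/(4s)\le\rho$, we have $\varphi(\pi_Y(Z))\le2\rho$. Therefore
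$$\phi(\pi_Y(Z(\lambda,s)))\le3\rho\qquad\text{whenever } Z(\lambda,s)\in Q. \tag{9}$$

On the side $s=\ell/6$ of $R$, (8) gives $\|Z-y(\lambda)\|\le\ell$. The other three sides are mapped outside $Q$ if $T$ is large, for the following reasons.

- By linear independence there is $c>0$ such that $\|ta-sg\|\ge c(t+s)$ for all $t,s\ge0$ and $g\in G$. So $\|Z\|\ge cT-2$ on the side $s=T$ and, in case (ii), on the side $\lambda=-T$. The set $Q$ is bounded.
- On the side $\lambda=1$ we have $w^TZ\ge1-\ell$. On $Q$ we have $w^Tz\le\frac14+3\ell$, where in case (ii) we use $a^Tw\le0$.
- In case (i), on the side $\lambda=0$ we have $a^TZ=w^Te<b$.

*Step 3: each surface crosses the cylinder.* The map $\Phi(z)=(a^Tz,r(z))$ is 1-Lipschitz. We claim that
$$\Phi(Z(R))\supseteq[b,b+\tfrac18]\times(\ell,3\ell]. \tag{10}$$
Take $(h,t)$ in the right-hand side, and consider the vertical line $\{h\}\times\mathbb R$.

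The image under $\Phi\circ Z$ of the side $s=\ell/6$ has its endpoints on opposite sides of this line, and meets the line only at heights at most $\ell$. Indeed, in case (i) the first coordinate goes from at most $\ell$ to at least $1-\ell$, while $r(Z)\le\ell$ throughout. In case (ii) the first coordinate is at least $T-\ell>h$ for $\lambda=-T$ and at most $\ell<h$ for all $\lambda\ge0$, while $r(Z)\le\ell$ for $\lambda\le0$.

The other three sides give a path with the same endpoints. By Step 2, it meets the line only at heights greater than $3\ell$. Hence the image of $\partial R$ has winding number $\pm1$ around $(h,t)$, and (10) follows.

*Step 4: integration.* A grid of spacing $3\rho$ in $[b+\ell,b+\frac18-\ell]\times[\frac32\ell,2\ell]$, started at a corner, has at least $\ell/(180\rho^2)$ points. By (10), each of them has a preimage under $\Phi$ in $Z(R)$, and we choose one. The balls of radius $\rho$ centered at these preimages are disjoint and contained in $Q$. Since $\phi\circ\pi_Y$ is 2-Lipschitz, (9) shows that they are contained in $E$.

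Let $U_1$ be the span of $a,\hat g_1,\dots,\hat g_m$. Let $U_2$ be a subspace of dimension $m+1$ containing $w,\hat g_1,\dots,\hat g_m$. Neither depends on $e$, and by (8) each center lies in $e+U_1$ or in $e+U_2$. Consequently
$$\sum_{i=1}^2\operatorname{vol}_{m+1}\big(E\cap(e+U_i)\big)\ge c_n\ell\rho^{m-1}\qquad\text{for every } e\in B(0,\eta).$$
By Fubini's theorem, the integral of either summand over $e\in B(0,\eta)$ is at most $(2\eta)^{m+1}\operatorname{vol}(E)$. We conclude that
$$\operatorname{vol}(E)\ge c_n\,\eta^{n-m-1}\ell\rho^{m-1}\ge c_n\,\epsilon^{(n+m-3)/2}\ell^{n-1}. \qquad\square$$

## 4 The optimal weight

In this section $d$ is uniformly distributed in $B$. We first bound the probability of descent from below, and then show that the bound is attained.

**Proposition 1** *Let $\epsilon,\tau\in(0,1]$, $x\in\mathbb R^n$ and $p=\pi(x)$. Suppose that $\|\nabla f_j(p)\|\le1$ for all $j$, that $\chi(p)\ge\tau$, and that $0<\alpha\le\tau$ and $2L\alpha\le\tau$. Then*
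$$\tilde f_\epsilon(x+\alpha d)\le\tilde f_\epsilon(x)-\tfrac{\alpha}{20}\min\{\epsilon,\tau\}$$
*with probability at least*
$$c_n\,\epsilon^\beta\min\Big\{1,\ \frac\tau\epsilon,\ \sqrt{\frac{\epsilon}{L\alpha}}\Big\}^{n-1}.$$

*Proof* Let $\ell=\frac1{200}\min\{1,\tau/\epsilon,\sqrt{\epsilon/(L\alpha)}\}$, and let $v$ attain the minimum defining $\chi(p)$. Since $l_p$ is 1-Lipschitz, $\alpha\le\tau\le\|v\|\le1$. Put $w=v/\|v\|$ and $Y=(X-p)/\alpha$. Then $[0,w]\subseteq Y$, and $l_p(\alpha w)\le-\alpha\tau$ by convexity.

We first replace $l_p$ by a positively homogeneous majorant. Define
$$t_j=\frac{f(p)-f_j(p)}\alpha,\qquad k_j=\max\{0,\nabla f_j(p)^Tw+\tau\},\qquad u_j=\nabla f_j(p)-k_jw.$$
Then $0\le k_j\le t_j$, $-1\le u_j^Tw\le-\tau$ and $\|u_j\|\le\sqrt2$. For $q\in B$ we have $\nabla f_j(p)^Tq-t_j\le u_j^Tq$.

Let $\delta=d_X(x)/\alpha$. For any $z$ such that $q=\pi_Y(z)\in B$, (5) gives
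$$\Gamma(z):=\frac{\tilde f_\epsilon(p+\alpha z)-\tilde f_\epsilon(x)}{\alpha}\le\max_ju_j^Tq+\frac{L\alpha}2\|q\|^2+\epsilon\,(d_Y(z)-\delta). \tag{11}$$

Suppose that $\delta\le1/2$. Apply case (i) of Lemma 2 with $g_j=u_j-(u_j^Tw)w$. For $z\in E$ we have $d_Y(z)\le3\ell$, and (7) gives $w^Tq\ge0.11$ and $\|q\|\le0.265$. Since $\epsilon\ell\le\tau/200$ and $L\alpha\le\tau/2$, (11) yields
$$\Gamma(z)\le(5\epsilon\ell-0.11\tau)+0.018\tau+3\epsilon\ell\le-\tau/20.$$

Suppose that $\delta>1/2$. Apply case (ii) with $g_j=u_j$, $a=(x-p)/\|x-p\|$ and $b=\delta-1/4$. For $z\in E$ we have $\|q\|\le3\ell$ and $d_Y(z)\le\|z\|\le\delta-\frac18+3\ell$. Since $L\alpha\ell^2\le\epsilon/200^2$, (11) yields
$$\Gamma(z)\le5\epsilon\ell+\tfrac92L\alpha\ell^2-\tfrac18\epsilon+3\epsilon\ell\le-\epsilon/20.$$

In both cases $E-(x-p)/\alpha\subseteq B$. So the event $x+\alpha d\in p+\alpha E$ has probability $\operatorname{vol}(E)/\operatorname{vol}(B)$, and Lemma 2 completes the proof. $\square$

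The examples below use the function $\psi(\xi)=\max_j\zeta_j^T\xi$ on $\mathbb R^k$, $k<n$. Here $\zeta_1,\dots,\zeta_{k+1}$ are the vertices of a regular simplex inscribed in the unit sphere, and $\psi=0$ if $k=0$. The simplex has inradius $1/k$, so $\psi(\xi)\ge\|\xi\|/n$.

**Proposition 2** *Let $\epsilon\in(0,1]$, $\tau\in(0,1/4]$ and $\alpha>0$. There are a closed convex cone $X$, a maximum $f$ of $m$ linear functions with gradients in $B$, and a point $x$ with $\chi(\pi(x))\ge\tau$, such that*
$$\Pr\big[\tilde f_\epsilon(x+\alpha d)<\tilde f_\epsilon(x)\big]\le C_n\,\epsilon^\beta\min\{1,\tau/\epsilon\}^{n-1}.$$

*Proof* First let $m<n$. Use coordinates $(t,h,y,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{n-m-1}\times\mathbb R^{m-1}$, and set
$$K=\{(h,y):h\ge\sqrt\epsilon\,\|y\|\},\qquad X=\mathbb R_+\times K\times\mathbb R^{m-1},\qquad f=\tfrac12\big(h+\psi(\xi)\big)-\tau t.$$
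Take $x=0$ if $\tau\le\epsilon$, and $x=(-\alpha,0,0,0)$ otherwise. Then $\pi(x)=0$, and the first coordinate vector shows that $\chi(0)\ge\tau$.

Write $d=(d_t,d_h,d_y,d_\xi)$ and $(d_h,d_y)=(h,y)+(h',y')$, where $(h,y)=\pi_K(d_h,d_y)$. The vector $(h',y')$ lies in the polar cone of $K$, so $\|y'\|\le\sqrt\epsilon\,|h'|$. Also $|h'|\le1$. We have
$$\frac{\tilde f_\epsilon(x+\alpha d)-\tilde f_\epsilon(x)}{\alpha}\ge
\begin{cases}\frac12(h+\psi(d_\xi))+\epsilon|h'|-\tau&\text{if }\tau\le\epsilon,\\[2pt]
\frac12(h+\psi(d_\xi))-\epsilon&\text{if }\tau>\epsilon.\end{cases}$$
The second line uses the fact that the first coordinate of $\pi(x+\alpha d)$ is then zero.

Put $\kappa=\min\{1,\tau/\epsilon\}$. In both cases a decrease forces $h+\psi(d_\xi)\le2\epsilon\kappa$ and $|h'|\le\kappa$. Hence
$$|d_h|\le3\kappa,\qquad\|d_y\|\le h/\sqrt\epsilon+\sqrt\epsilon\,|h'|\le3\sqrt\epsilon\,\kappa,\qquad\|d_\xi\|\le2n\epsilon\kappa.$$
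These inequalities hold with probability at most
$$C_n\,\kappa\,(\sqrt\epsilon\,\kappa)^{n-m-1}(\epsilon\kappa)^{m-1}=C_n\epsilon^\beta\kappa^{n-1}.$$

For $m\ge n$, delete the variables $h$ and $y$, take $\xi\in\mathbb R^{n-1}$, and repeat a linear piece if necessary. A decrease again forces $\|d_\xi\|\le2n\epsilon\kappa$, which has probability at most $C_n(\epsilon\kappa)^{n-1}$. $\square$

Let $P(\epsilon,\tau)$ be the infimum of $\Pr[\tilde f_\epsilon(x+\alpha d)<\tilde f_\epsilon(x)]$ over all $X$, $f$, $L$, $x$ and $\alpha$, with $n$ and $m$ fixed, such that
$$\max_j\|\nabla f_j(\pi(x))\|\le1,\qquad\chi(\pi(x))\ge\tau,\qquad0<\alpha\le\tau,\qquad2L\alpha\le\min\{\epsilon,\tau\}.$$
Propositions 1 and 2 together give the main result.

**Theorem 1** *For all $n\ge2$, $m\ge1$, $\epsilon\in(0,1]$ and $\tau\in(0,1/4]$,*
$$c_n\,\epsilon^\beta\min\{1,\tau/\epsilon\}^{n-1}\le P(\epsilon,\tau)\le C_n\,\epsilon^\beta\min\{1,\tau/\epsilon\}^{n-1}.$$

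The order of $P$ can be rewritten as
$$\tau^\beta\min\big\{(\epsilon/\tau)^\beta,\ (\tau/\epsilon)^{n-1-\beta}\big\}.$$
Thus $\epsilon=\tau$ is always optimal up to constants. If $n\ge3$ and $m<n$, both exponents inside the minimum are positive. The optimal order is then attained only when $\epsilon/\tau$ stays bounded away from zero and infinity. If $m\ge n$, decreasing the weight brings no gain in the worst case.

The two choices of $x$ in Proposition 2 show what goes wrong on either side of the optimum. A large weight rejects infeasible points whose projections are good. A small weight makes it hard to return to $X$ from a point that projects onto the wrong face.

We next compare the order $\tau^\beta$ with other ways of handling the constraint. Part (a) below covers the weights $\epsilon\ge1$ and the classical distance penalty. Part (b) covers feasible trial points generated with full knowledge of $X$.

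**Proposition 3** *Let $\tau\in(0,1/4]$.*

*(a) There are a closed convex cone $X$ and a linear $f$, with $\|\nabla f\|\le1$ and $\chi(0)\ge\tau$, such that the following holds for all $\epsilon\ge1$ and $\alpha>0$. Each of the functions $\tilde f_\epsilon$ and $f+\epsilon d_X$ is smaller at $\alpha d$ than at $0$ with probability at most $C_n\tau^{n-1}$.*

*(b) Let $m<n$. There is a closed convex cone $X$ with the following property. For every probability distribution of a point $q\in X$ there is a maximum $f$ of $m$ linear functions with gradients in $B$, such that $\chi(0)\ge\tau$ and $\Pr[f(q)<f(0)]\le C_n\tau^\beta$.*

*Proof* (a) Take $X=\{(t,y)\in\mathbb R\times\mathbb R^{n-1}:\|y\|\le\tau t\}$ and $f=-\tau t$. A decrease of either function forces $d_X(d)<\tau$, and hence $\|d_y\|\le2\tau$.

(b) Take $X=\{(t,y,\xi)\in\mathbb R\times\mathbb R^{n-m}\times\mathbb R^{m-1}:\|y\|\le t\}$. Let $u$ be uniform on the unit sphere of $\mathbb R^{n-m}$. Independently, let $v$ be uniform in the unit ball of $\mathbb R^{m-1}$. Put
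$$f(t,y,\xi)=\tfrac14\big(t-u^Ty+\psi(\xi-tv)\big)-2\tau t.$$
The gradients of the pieces have norm at most $\sqrt6/4$. The point $\frac12(1,u,v)\in X\cap B$ shows that $\chi(0)\ge\tau$.

At a fixed point of $X$, the inequality $f<0$ forces $t>0$, $t-u^Ty<8\tau t$ and $\psi(\xi-tv)<8\tau t$. These imply
$$\|u-y/t\|<4\sqrt\tau,\qquad\|v-\xi/t\|<8n\tau.$$
This event has probability at most $C_n\tau^{(n-m-1)/2}\tau^{m-1}=C_n\tau^\beta$ over $(u,v)$. By Fubini's theorem, some pair $(u,v)$ has the required property. $\square$

Hence, for $m<n$ and with the right weight, a random step that ignores the shape of $X$ matches in the worst case any feasible sampling rule designed for $X$ without knowledge of $f$.

## 5 The adaptive rule

The criticality of an iterate is unknown to the solver. We now show that the step size can take its place, as it does in (3). We use the simplified direct search of [12].

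**Algorithm 1** Choose $x_0\in\mathbb R^n$, $\alpha_0\in(0,1]$, $\sigma>0$ and $\gamma\in(0,\sigma/20]$. For $k=0,1,\dots$:

1. Set $\epsilon_k=\sigma\alpha_k$ and select a finite poll set $D_k\subset B$.
2. If some $d\in D_k$ satisfies $\tilde f_{\epsilon_k}(x_k+\alpha_kd)\le\tilde f_{\epsilon_k}(x_k)-\gamma\alpha_k^2$, set $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\alpha_k$.
3. Otherwise the iteration is *unsuccessful*. Set $x_{k+1}=x_k$ and $\alpha_{k+1}=\alpha_k/2$.

The values $\sigma=2$ and $\gamma=10^{-6}$ used in [6] are admissible. Changing the weight requires no new evaluation of $f$.

Throughout this section $f$ is bounded below on $X$, and $\Delta=\tilde f_{\epsilon_0}(x_0)-\inf_Xf$. A *stage* consists of all iterations with the same step size. The values $\tilde f_{\epsilon_k}(x_k)$ are nonincreasing and at least $\inf_Xf$. By the usual counting argument [12, 17], the stage with step $\alpha$ has at most
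$$1+\Delta/(\gamma\alpha^2) \tag{12}$$
iterations, and it ends with its only unsuccessful one.

### 5.1 General convex sets

**Theorem 2** *Suppose that $\|\nabla f_j\|\le M$ on $X$ for all $j$, where $M>0$, and let $C=\max\{M,2L,\sigma\}$. Let $D_k$ consist of $\lceil\alpha_k^{-\beta}\log^2(2/\alpha_k)\rceil$ points drawn uniformly from $B$, independently of each other and of the past.*

*(a) Almost surely, $\chi(\pi(x_k))<C\alpha_k$ at all but finitely many unsuccessful iterations, and every accumulation point of $\pi(x_k)$ along the unsuccessful iterations is stationary.*

*(b) There is a constant $A$, depending only on $n,M,L,\sigma,\gamma,\alpha_0$ and $\Delta$, with the following property. For each $\tau\in(0,1/2]$, with probability at least $1-A\tau$, an iterate with $\chi(\pi(x_k))\le\tau$ is found within $A\tau^{-\beta-2}\log^2(1/\tau)$ evaluations.*

*Proof* Suppose that $\alpha_k=\alpha$ and $\chi(\pi(x_k))\ge C\alpha$. Apply Proposition 1 to $f/M$, with weight $\sigma\alpha/M$ and criticality level $C\alpha/M$. Its hypotheses hold by the choice of $C$ and because $\chi\le M$. Each poll point then gives a decrease of at least $\sigma\alpha^2/20\ge\gamma\alpha^2$ with probability at least $c\alpha^\beta$, where
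$$c=c_n(\sigma/M)^\beta\min\{1,\sigma/L\}^{(n-1)/2}.$$
Conditionally on the past, the iteration is therefore unsuccessful with probability at most $\exp(-c\log^2(2/\alpha))$.

By (12), the probability that the stage with step $\alpha$ ends with $\chi(\pi(x_k))\ge C\alpha$ is at most
$$\Big(1+\frac\Delta{\gamma\alpha^2}\Big)\exp\big(-c\log^2(2/\alpha)\big)=O(\alpha).$$
These bounds are summable over the stages, so the first claim of (a) follows from the Borel–Cantelli lemma. The second follows because $\alpha_k\to0$ and $\chi$ is bounded away from zero near any nonstationary point.

For (b), consider the first stage with $C\alpha\le\tau$. Its step is at least $\min\{\alpha_0,\tau/(2C)\}$, and it ends with $\chi(\pi(x_k))\le\tau$ except with probability $O(\tau)$. Multiplying (12) by the poll size and summing over the stages up to this one gives the stated number of evaluations. $\square$

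The algorithm does not need to know $M$ or $L$. For smooth objectives the bound is $O(\tau^{-(n+2)/2}\log^2(1/\tau))$.

### 5.2 Linear constraints

For a smooth objective on a polyhedron the poll set does not have to grow. The reason is the following lemma, which allows degenerate constraints and an empty interior.

**Lemma 3** *For every nonempty polyhedron $X$ there is $c_X\in(0,1)$ with the following property. For all $y,g\in\mathbb R^n$ and $r\in(0,1]$, the ball $B(y,r)$ contains a ball of radius $c_Xr$ all of whose points $z$ satisfy $g^T\pi(z)\le g^T\pi(y)$.*

*Proof* Write $X=\{x:s_i(x)\ge0,\ i=1,\dots,N\}$, with slacks $s_i(x)=b_i-a_i^Tx$ and $\|a_i\|=1$. There are finitely many index sets, so we can choose $\rho_0,c_1,c_2\in(0,1]$ and $H\ge1$ such that the following statements hold for all $I\subseteq J\subseteq\{1,\dots,N\}$.

1. If $|s_j(p)|\le\rho\le\rho_0$ for all $j\in J$, then some $p'\in B(p,H\rho)$ has $s_j(p')=0$ for all $j\in J$. Indeed, an inconsistent linear system has a positive minimal residual, and for a consistent one we can use the pseudoinverse.
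2. At each vertex $v$ of the polytope
$$P_{IJ}=\{v\in[-1,1]^n:\ a_i^Tv=0\ (i\in I),\ a_j^Tv\le0\ (j\in J)\},$$
each number $a_j^Tv$ with $j\in J$ is either zero or at most $-c_1$.
3. The cone $N_I$ generated by $\{a_i:i\in I\}$ contains a point $\nu_I\in B$ such that $B(\nu_I,c_2)\cap\operatorname{span}N_I\subseteq N_I$.

Let $p=\pi(y)$ and let $I$ be its active set, so that $y-p\in N_I$. Put $S=H(1+\sqrt n)+2$. Consider the $N+1$ disjoint intervals $(\rho,S\rho]$ with $\rho=r\rho_0S^{-i}$, $i=1,\dots,N+1$. One of them contains no slack of $p$, and we fix the corresponding $\rho$.

Let $J=\{j:s_j(p)\le\rho\}$ and take $p'$ from statement 1. Then $(p-p')/(H\rho)\in P_{IJ}$. Let $v$ be a vertex minimizing $g^Tv$ over $P_{IJ}$, and put $q=p'+H\rho v$. We have
$$g^Tq\le g^Tp,\qquad\|q-p\|\le(S-2)\rho.$$
The slacks of $q$ with index in $J$ are zero or at least $c_1\rho$, and the others exceed $2\rho$. Thus $q\in X$, and its active set $I'$ contains $I$.

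Let $V=(\operatorname{span}N_{I'})^\perp$, let $u$ minimize $g^Tu$ over $V\cap B$, and let $t=c_1\rho/2$. For $\|e\|\le c_2$, write $e=e_1+e_2$ with $e_1\in V$ and $e_2\in V^\perp$, and consider
$$z=\big[q+t(u+e_1)\big]+\big[y-p+t(\nu_{I'}+e_2)\big].$$
The first bracket is a feasible point at which the constraints in $I'$ are active. The second bracket belongs to $N_{I'}$. Hence the first bracket is $\pi(z)$.

The choice of $u$ gives $g^T(u+e_1)\le0$, so $g^T\pi(z)\le g^Tp$. Moreover $\|z-y\|\le(S-2)\rho+3t\le r$. The points $z$ fill a ball of radius $c_2t$, so we may take $c_X=\frac12c_1c_2\rho_0S^{-N-1}$. $\square$

**Theorem 3** *Let $X$ be a polyhedron, let $m=1$, and put $\ell=\frac18\min\{1,\sqrt{\sigma/L}\}$. Let $D_k=D$ for all $k$, where the finite set $D\subset B$ meets every ball of radius $c_X\ell$ contained in $B$. Then every unsuccessful iteration satisfies*
$$d_X(x_k)\le\alpha_k/4,\qquad\chi_{\alpha_k}(\pi(x_k))\le(L+\sigma)\alpha_k. \tag{13}$$
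*Consequently, $\chi(\pi(x_k))\le\tau$ is reached within $O(\tau^{-2})$ evaluations as $\tau\to0$. If $f$ is strongly convex on $X$, with minimizer $x^*$, then $\|x_k-x^*\|\le\tau$ is reached within $O(\log(1/\tau))$ evaluations. Both bounds are uniform for $x_0$ in a bounded set.*

*Proof* Consider an unsuccessful iteration, drop the index $k$, and put $p=\pi(x)$ and $g=\nabla f(p)$. Whenever $\|y-x\|\le3\alpha/4$, we have $B(y,\ell\alpha)\subseteq B(x,\alpha)$. Lemma 3 then provides a poll point $z\in x+\alpha D$ with
$$\|z-y\|\le\ell\alpha,\qquad g^T\pi(z)\le g^T\pi(y).$$

Suppose that $d_X(x)>\alpha/4$. Take $y\in[x,p]$ at distance $\alpha/4$ from $x$. Then $\pi(y)=p$, $\|\pi(z)-p\|\le\ell\alpha$ and $d_X(z)\le d_X(x)-\alpha/8$. By (5),
$$\tilde f_\epsilon(z)-\tilde f_\epsilon(x)\le\tfrac12L\ell^2\alpha^2-\tfrac18\sigma\alpha^2\le-\gamma\alpha^2.$$
This contradicts the failure of the iteration, so $d_X(x)\le\alpha/4$.

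Now take $y=p+v/2$, where $v$ attains the minimum defining $\chi_\alpha(p)$. Then $y\in X$, $\|y-x\|\le3\alpha/4$ and $\|\pi(z)-p\|\le\alpha$. Therefore
$$-\gamma\alpha^2<\tilde f_\epsilon(z)-\tilde f_\epsilon(x)\le-\tfrac12\alpha\chi_\alpha(p)+\tfrac12L\alpha^2+\tfrac18\sigma\alpha^2,$$
which proves (13). Since $\chi\le\chi_\alpha$, summing (12) over the stages gives the bound $O(\tau^{-2})$.

Let $f$ be strongly convex with modulus $\mu$, and put $R=\|x^*-p\|$. By Definition 1, $-g^T(x^*-p)\le\chi_\alpha(p)\max\{\alpha,R\}$. Hence
$$\tfrac\mu2R^2\le f(p)-f(x^*)\le\chi_\alpha(p)(\alpha+R)-\tfrac\mu2R^2\le\alpha\chi_\alpha(p)+\frac{\chi_\alpha(p)^2}{2\mu}.$$
Together with (13), this gives $\|x-x^*\|\le A\alpha$ and $\tilde f_\epsilon(x)-f(x^*)\le A\alpha^2$, where $A$ depends only on $L$, $\sigma$ and $\mu$. The next stage, whose step is $\alpha/2$, therefore has at most $1+4A/\gamma$ iterations. The first stage is bounded by (12), and $O(\log(1/\tau))$ stages suffice. Both bounds depend on $x_0$ only through $\Delta$. $\square$

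The property in Lemma 3 is invariant under rigid motions. So one poll set serves for every rotation of $X$, and none of its vectors needs to be parallel to a face.

### 5.3 A comparison with other rules

We finally show that no other nonnegative power of the step size has the property in Theorem 3, even for a single linear constraint.

Let $D\subset B\setminus\{0\}$ be finite and nonempty. Choose orthonormal coordinates $(y,h)\in\mathbb R^{n-1}\times\mathbb R$ such that
$$c_D=\min_{d\in D}\min\{\|d_y\|,|d_h|\}>0.$$
Almost every choice of the $h$-axis has this property. Let $X=\{h\ge0\}$.

**Proposition 4** *Run Algorithm 1 on this half-space with $D_k=D$ and with the weights $\epsilon_k=\sigma\alpha_k^\theta$.*

*(a) Let $0\le\theta<1$ and $f=\frac12\|y\|^2+\frac12(h+1)^2$, so that $x^*=0$. Let $\tau>0$ be small, and start from $x_0=(y_0,0)$ with $\|y_0\|=2\tau$. If $\theta=0$, the algorithm never moves. If $\theta>0$, it needs $\Omega(\tau^{1-1/\theta})$ iterations to reach $\|x_k-x^*\|\le\tau$.*

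*(b) Let $\theta>1$, $f=\frac12\|y\|^2+\frac12(h-1)^2$ and $x_0=(0,-1)$. If $\alpha_0$ is small enough, the algorithm never moves, although $\pi(x_0)$ is not stationary.*

*Proof* (a) For $d\in D$ and $\epsilon=\sigma\alpha^\theta$,
$$\tilde f_\epsilon(x_0+\alpha d)-\tilde f_\epsilon(x_0)\ge\alpha\big(c_D\min\{1,\sigma\alpha^\theta\}-2\tau\big).$$
Let $2\tau<c_D\min\{1,\sigma\}$. If $\theta=0$, every iteration is unsuccessful. If $\theta>0$, the first successful step, and hence every later one, has length at most $(2\tau/(\sigma c_D))^{1/\theta}$. The iterates must travel a distance of at least $\tau$.

(b) For $d\in D$ and $\alpha\le1$ we have $\pi(x_0+\alpha d)=(\alpha d_y,0)$. Therefore
$$\tilde f_\epsilon(x_0+\alpha d)-\tilde f_\epsilon(x_0)\ge\tfrac12c_D^2\alpha^2-\sigma\alpha^{1+\theta},$$
which is positive for all small $\alpha$. $\square$

## 6 Conclusion

The weight in (2) has no effect on the minimizers, but it governs the probability of finding descent. For smooth and finite minimax objectives and short steps, we determined the worst-case order of this probability over all closed convex sets. A weight of the order of the criticality is optimal, and it is the only optimal choice when $n\ge3$ and $m<n$.

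The rule found experimentally in [6] achieves this scaling at the accuracy that each step size certifies. For smooth strongly convex problems on polyhedra, it is also the only nonnegative power of the step size that guarantees uniform linear convergence of Algorithm 1 with a fixed poll set, whatever the orientation of the constraints.

We have not shown that the total evaluation bound of Theorem 2 is sharp. It also remains to extend the analysis to the linesearch solver used in [6], in which the step size, and with it the weight, may increase.
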